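# Two-sided Delay Constrained Scheduling with Random Lifetimes: The Value of Looking Ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under two-sided delay constraints, a packet must leave the scheduler neither too early nor too late. If lifetimes are random, a first-in, first-out (FIFO) link generally has to drop packets, but a scheduler that reads the lifetimes in advance can vary its rate to save some of them. We determine what this foresight is worth. We consider $M$ packets queued at time zero and a smooth convex energy cost. The lifetimes are i.i.d. on the scale of the frame and have Lipschitz densities. The reward is the number of deliveries minus priced energy, at any price for which the fluid optimum uses the whole frame and packets are scarce. We prove that the best scheduler that sees $L$ packets at a time earns, in expectation, the fluid value plus
$$\alpha J\,M^{1/3}\ln^+(L/M^{2/3})+o(M^{1/3}\ln M).$$
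Here $J$ is an explicit integral, and $\alpha$ is the constant of Otto, Palmieri and Wagner for curves in a Brownian potential. Whenever expiry within the frame is possible, the optimal online regret is therefore asymptotic to $\frac13\alpha JM^{1/3}\ln M$. Seeing $M^{2/3}$ packets recovers a vanishing share of this regret, and seeing $M^{5/6}$ packets recovers half. The expansion also holds under an average energy budget, provided that the delivery probability varies over the frame.

## I. Introduction

Slower transmission saves energy, and deadlines limit how slow a transmitter can be. The optimal offline trade-off was found for a common deadline in [2] and for individual deadlines in [3]. Gursoy and Mitra [1] added a lifetime *after* transmission, which gives each packet a window of valid departure times. They computed the minimum-energy FIFO schedule under two premises: all windows are known in advance, and all packets can be delivered.

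In this paper, the lifetimes are random. Once two windows have a positive probability of lying in the wrong order, the second premise fails with probability tending to one. The scheduler must then select packets, and its timing determines which ones are available. This raises a question about the first premise: *how much is it worth to know the lifetimes ahead of time, and how far down the queue must the scheduler look?* Two of the scenarios of [1] illustrate the question.

**Security-critical relaying:** The coded fragments of a message carry randomized expiry times, and a relay wants many of them to be alive at reassembly. It can read only a limited number of queued headers.

**Information freshness:** A controller addresses agents in a fixed order before a joint action. It learns each agent's timing tolerance by polling some distance ahead.

Offline packet selection under an energy budget, with conventional deadlines, is studied in [4]. The expected gap between offline and online selection, called the *regret*, is known in several classical models. It is bounded in the multisecretary problem with finitely many values [5], logarithmic in the stochastic knapsack problem [6], and a constant fraction of the optimum for increasing subsequences [7]. Our problem behaves like none of these, because foresight pays equally on every length scale between $M^{2/3}$ and $M$ packets.

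Equal contributions from many scales also occur in planar matching [8] and in the random field Ising model [9]. The closest work is that of Otto, Palmieri and Wagner [10], who found the sharp asymptotics of a curve with quadratic energy in a Brownian potential. Their result was made quantitative in [11], and was connected to an isoperimetric problem in [12] and to min-max matching in [13]. We use the theorem of [10], together with its method of combining concentration with a count of coarse paths. These works optimize over a fully visible environment. Our scheduler has limited information, and the randomness also moves its clock, since a dropped packet takes no time. We know of no earlier treatment of this scheduling problem.

Under the assumptions of Sections II and III, we obtain the following results.

1. We find the second-order term of the optimal expected reward, including its constant, uniformly over all lookaheads.
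2. We deduce the sharp online regret, of order $M^{1/3}\ln M$, and show that lookahead $M^{\vartheta}$ recovers the fraction $(3\vartheta-2)^+$ of it.
3. We give a deterministic polynomial-time scheduler that comes arbitrarily close to the optimal constant.
4. We extend the expansion to an average energy budget when the delivery probability is not constant.

Section II sets up the model, and Section III solves its fluid version. Section IV contains the scheduler and the main theorem, which is proved in Appendices A and B. Section V treats the energy budget, Section VI gives examples, and Section VII closes with open cases.

## II. System Model

There are $M$ equal-size packets, queued in the order $1,\dots,M$ at time zero. The time unit is chosen so that the reference time is $t_R=M$. As in [1], packet $i$ is delivered if its transmission ends by $t_R$ and within the window
$$W_i=[\,t_R-T_{\mathrm{post},i},\ T_{\mathrm{pre},i}\,],$$
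which may be empty.

**Delay Constraints:** We set $T_{\mathrm{pre},i}=MX_i$ and $T_{\mathrm{post},i}=MY_i$. The $X_i$ and $Y_i$ are mutually independent copies of positive variables $X$ and $Y$, whose densities $f_X$ and $f_Y$ are Lipschitz on $[0,1]$. For $z\in[0,1]$, a window contains the time $Mz$ with probability
$$p(z)=\mathbb P(X\ge z)\,\mathbb P(Y\ge 1-z).$$
Nonempty windows open and close at $z$ with respective densities
$$\rho_+(z)=f_Y(1-z)\,\mathbb P(X\ge z),\qquad \rho_-(z)=f_X(z)\,\mathbb P(Y\ge1-z).$$
We put $\rho=\rho_++\rho_-$. One-sided constraints are included, by taking $X>1$ or $Y>1$.

**The Cost:** A transmission of duration $\tau$ uses energy $w(\tau)$. We assume $w\in C^2(0,\infty)$, with $w>0$, $w'<0$ and $w''>0$.

**Schedules:** A schedule is a sequence $0=x_0\le x_1\le\dots\le x_M\le M$. Packet $i$ is *dropped* if $x_i=x_{i-1}$. Otherwise it is *sent* with duration $\tau_i=x_i-x_{i-1}$, and we require $x_i\in W_i$. Idle time and failed transmissions need not be considered, since they can be absorbed into the next successful transmission at no loss. Given an energy price $\lambda>0$, the reward is
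$$R=\sum_{i\text{ sent}}\bigl(1-\lambda w(\tau_i)\bigr).$$

**Lookahead:** A scheduler has *lookahead $L$* if each $x_i$ is a measurable function of the windows $W_j$ with $j\le i+L-1$ and of an independent random seed. Let $V_L$ be the supremum of $\mathbb ER$ over such schedulers. Thus $V_1$ is the online optimum, which sees only the head of the queue, and $V_M$ is the offline optimum.

## III. Optimal Scheduling in the Fluid Limit

We first replace the randomness by its mean. Suppose that the duration $\tau(z)$ is used near time $Mz$. Each delivery there removes $1/p(z)$ packets from the queue on average, which suggests the problem
$$\max_{\tau(\cdot)}\int_0^1\frac{1-\lambda w(\tau)}{\tau}\,dz\quad\text{s.t.}\quad\int_0^1\frac{dz}{p\,\tau}\le1. \tag{1}$$

**Definition 1** (*Regular price*). The price $\lambda$ is *regular* if there are a number $H>0$ and a continuous function $\bar\tau:[0,1]\to(0,\infty)$ such that
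$$p\,\bigl[1-\lambda w(\bar\tau)+\lambda\bar\tau w'(\bar\tau)\bigr]=H\ \text{ on }[0,1],\qquad \int_0^1\frac{dz}{p\,\bar\tau}=1. \tag{2}$$

Problem (1) is strictly concave in the rate $1/\tau$, and (2) is its optimality condition with multiplier $H$. Hence $\bar\tau$ is its unique solution. Regularity means that the link is used throughout the frame and that an additional packet has positive value. It implies $\min p>0$.

The function $w(\tau)-\tau w'(\tau)$ has a negative derivative. Consequently, $\bar\tau$ is $C^1$, and the integral in (2) is strictly decreasing in $H$. The regular prices therefore form an open set, on which $H$ and $\bar\tau$ vary continuously.

From now on, $\lambda$ is regular. We define the price of time, the stiffness and the noise level by
$$q=-\lambda w'(\bar\tau),\qquad \kappa=\lambda p\,\bar\tau^2w''(\bar\tau),\qquad s=H^2\rho\,\bar\tau/p .$$
By (2), the value of (1) is $v=H+\int_0^1q\,dz$. The second-order term will involve
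$$J=\int_0^1 s^{2/3}\kappa^{-1/3}\frac{dz}{p\bar\tau}
=\frac{H^{4/3}}{\lambda^{1/3}}\int_0^1\frac{\rho^{2/3}}{p^2\,\bar\tau\,w''(\bar\tau)^{1/3}}\,dz. \tag{3}$$

## IV. Scheduling with Lookahead under Random Two-Sided Constraints

### A. The Brownian Constant

A heuristic calculation, not used in the proofs, explains the exponents. Shifting the clock by $d$ over a run of $n$ packets costs energy of order $d^2/n$. It changes the availability of about $nd/M$ packets, so a good shift gains about $\sqrt{nd/M}$. These terms balance at $d=nM^{-1/3}$. The total gain over all runs is then of order $M^{1/3}$, whatever $n$ is. The calculation requires $nd/M\ge1$, that is, $n\ge M^{2/3}$.

The constant comes from the following known result. Let $B_1,B_2,\dots$ be independent standard two-sided Brownian motions, and let
$$A_k=\max_{h\in\mathbb R^{k+1},\ h_0=h_k=0}\Bigl[\sum_{j=1}^{k-1}B_j(h_j)-\frac12\sum_{j=0}^{k-1}(h_{j+1}-h_j)^2\Bigr].$$

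**Theorem A** ([10, Theorem 2]). *There is a constant $\alpha\in(0,\infty)$ such that $A_k/(k\ln k)\to\alpha$ in $L^2$ as $k\to\infty$ through powers of two.*

The convergence in [10] is in an Orlicz norm, which is stronger than $L^2$.

### B. Definitions

**Definition 2** (*Packet clock*). Let
$$\zeta(x)=M\int_0^{x/M}\frac{dz}{p\bar\tau}.$$
This is a bi-Lipschitz bijection of $[0,M]$. For a function $f$ of $z$, we write $f[y]=f(\zeta^{-1}(y)/M)$. We also put
$$\xi_i(y)=\mathbf 1\{\zeta^{-1}(y)\in W_i\},\qquad \eta_i(y)=\frac{\xi_i(y)}{p[y]}-1 .$$
All functions of $y$ are extended as constants on each side of $[0,M]$. The processes $\eta_i$ are independent, bounded and centered.

**Definition 3** (*Offset and control*). For a schedule, let
$$y_i=\zeta(x_i),\qquad e_i=y_i-i,\qquad u_i=y_i-y_{i-1}-\frac{\xi_i(y_i)}{p[y_i]}.$$
We call $e_i$ the *offset* and $u_i$ the *control*. They satisfy
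$$e_i-e_{i-1}=\eta_i(y_i)+u_i. \tag{4}$$

**Definition 4** (*Blocks*). Let $\ell=\ln M$ and $K=\lceil M^{2/3}\ell^2\rceil$. Let $m_0$, $m_1$ and $m$ be the smallest powers of two that are at least $M^{2/3}$, $M^{2/3}\ell^{1/2}$ and $M^{2/3}\ell^5$, respectively. For a power of two $b$, a *$b$-block* is a nonempty set $\{jb+1,\dots,jb+b\}\cap\{1,\dots,M\}$. For an $m$-block $I$, put
$$\kappa_I=\kappa[\min I],\qquad Z_I(e)=H\sum_{i\in I}\bigl(\eta_i(i+e)-\eta_i(i)\bigr).$$

**Definition 5** (*Segments*). The lookahead is *long* if $L>M^{2/3}\ell^8$, and *short* otherwise. For long lookahead, let $m'=km$ be the largest power of two not exceeding $L/\ell$. Then
$$k\to\infty,\qquad \ln k=\ln(L/M^{2/3})+O(\ln\ell).$$
A *segment* is an $m'$-block. For a segment $Q$ with $m$-blocks $I_0,\dots,I_{k-1}$, and for $h\in\mathbb R^{k+1}$, put
$$\mathcal D_Q(h)=\sum_{j=0}^{k-1}\frac{\kappa_{I_j}}{2m}(h_{j+1}-h_j)^2 .$$

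### C. A Lookahead Scheduler

Algorithm 1 plans the offset one segment at a time and follows the plan by feedback. The quantity $Z_I(e)$ measures the benefit of serving block $I$ at offset $e$, and $\mathcal D_Q$ approximates the cost of changing the offset.

---

**Algorithm 1:** Scheduling with lookahead $L$ and parameter $\varepsilon\in(0,\frac12]$, for large $M$.

*Planning.* The planned offset $\bar e_i$ is zero unless set below. If the lookahead is long, do the following on reaching each segment $Q$ with $\max Q\le M-m$.

1. Among integer vectors with $h_0=h_k=0$, $|h_j|\le K$ and $|h_{j+1}-h_j|\le mM^{-1/7}$, maximize
$$\sum_{j=0}^{k-1}Z_{I_j}(h_j)-(1+\varepsilon)\mathcal D_Q(h).$$
Call the maximum $\Phi_Q$.
2. Set $\bar e_{\min Q-1+jm}=h_j$ for $0\le j\le k$, and interpolate linearly.

*Transmission.* For each $m_1$-block, with first packet $i_0+1$:

3. Set $\theta=(\bar e_{i_0+m_1}-e_{i_0})/m_1$, clipped to $[-2M^{-1/7},2M^{-1/7}]$.
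4. For each packet $i$ of the block in turn, propose $y_i^+=y_{i-1}+(1+\theta)/p[y_{i-1}]$.
   - If $y_i^+>M$, drop all remaining packets and stop.
   - Otherwise, send packet $i$ with $y_i=y_i^+$ if $\xi_i(y_i^+)=1$, and drop it if not.

---

Since $m'\le L$, the algorithm respects the lookahead.

### D. Optimality of Algorithm 1

We first separate the reward into the fluid value, a noise term and penalties. Let $\psi(u)=\min(u^2,|u|)$. The letters $c$ and $C$ denote positive constants that depend only on $w$, $\lambda$ and the lifetime laws.

**Lemma 1.** *Every schedule satisfies*
$$R=Mv+H\sum_{i=1}^M\eta_i(y_i)-\sum_{i=1}^MD_i-D_{\mathrm{end}}, \tag{5}$$
*where $0\le D_{\mathrm{end}}\le C|e_M|$ and the following hold.*

1. *For every packet, $D_i\ge c\psi(u_i)-C/M$. For a dropped packet, $D_i=H\xi_i(y_i)/p[y_i]$.*
2. *For each $\delta\in(0,1)$ there is $u_*\in(0,1)$ such that, for large $M$, every sent packet with $|u_i|\le u_*$ has*
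$$\bigl|D_i-\tfrac12(\kappa p)[y_i]\,u_i^2\bigr|\le\delta u_i^2+C/M.$$

*Proof.* Define $D_i$ so that the reward of packet $i$ equals
$$\int_{x_{i-1}}^{x_i}q(x/M)\,dx+\frac{H\xi_i(y_i)}{p[y_i]}-D_i,$$
and let $D_{\mathrm{end}}=\int_{x_M}^Mq(x/M)\,dx$. Summation gives (5). For a dropped packet, $D_i=H|u_i|$.

Consider a sent packet. If $\tau_i$ exceeds a sufficiently large constant, then $|u_i|>1$ and $D_i\ge\tau_i\min q-1\ge c|u_i|$. Otherwise, evaluating $p$ and $\bar\tau$ at $x_i/M$ and using (2), we have
$$D_i=\lambda\bigl[w(\tau_i)-w(\bar\tau)-w'(\bar\tau)(\tau_i-\bar\tau)\bigr]+O(1/M),$$
$$\tau_i-\bar\tau=p\bar\tau u_i+O(1/M).$$
On this bounded range, convexity and $w''>0$ make the bracket at least $c(\tau_i-\bar\tau)^2$. This gives item 1, and Taylor's theorem gives item 2. ∎

Our main result follows, with $\ln^+=\max(\ln,0)$.

**Theorem 1.** *In the model of Section II, let $\lambda$ be regular. As $M\to\infty$,*
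$$V_L=Mv+\alpha J\,M^{1/3}\ln^+\frac{L}{M^{2/3}}+o(M^{1/3}\ln M), \tag{6}$$
*uniformly in $1\le L\le M$ and locally uniformly in $\lambda$. For each fixed $\varepsilon$, the expected reward of Algorithm 1 is at least the right side of (6) with $\alpha$ replaced by $(1+2\varepsilon)^{-1/3}\alpha$.*

*Proof.* The proof is in Appendix B and uses the estimates of Appendix A. ∎

**Corollary 1.** *If, in addition, $\rho$ is not identically zero, then*
$$V_M-V_1\sim\frac{\alpha J}{3}M^{1/3}\ln M,$$
*and for every $\vartheta\in[0,1]$,*
$$\frac{V_{\lceil M^\vartheta\rceil}-V_1}{V_M-V_1}\longrightarrow(3\vartheta-2)^+ .$$

*Proof.* Here $J>0$, so both statements follow from (6). ∎

The optimal schedule of [1] does not depend on the cost function. With random lifetimes, even the fluid schedule (2) generally does. The limiting fraction in Corollary 1, however, depends neither on the cost nor on the lifetime laws.

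**Computational Complexity:** Tabulating the functions $Z_I$ takes $O(MK)$ operations. Step 1 is a dynamic program with $O(K^2)$ transitions per block. If evaluations of the fluid quantities have unit cost, the total is $O(M^{5/3}\ln^2M)$.

## V. Energy Constrained Delivery Maximization

We now replace the price by a budget. Let $N_L(\bar w)$ be the supremum of the expected number of deliveries, over schedulers with lookahead $L$ and expected energy at most $M\bar w$.

**Theorem 2.** *In the model of Section II, suppose that $p$ is not constant. Let $\lambda$ be regular, and let $\bar w=\int_0^1w(\bar\tau)/\bar\tau\,dz$. Then, uniformly in $1\le L\le M$,*
$$N_L(\bar w)=M\int_0^1\frac{dz}{\bar\tau}+\alpha J\,M^{1/3}\ln^+\frac{L}{M^{2/3}}+o(M^{1/3}\ln M).$$

*Proof.* The seed allows schedulers to be mixed, so the attainable pairs of expected energy and expected deliveries form a convex set. Dropping everything meets the budget strictly. Lagrangian duality therefore gives
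$$N_L(\bar w)=\min_{\lambda'\ge0}\bigl[V_L(\lambda')+\lambda'M\bar w\bigr], \tag{7}$$
and the bracket is convex in $\lambda'$.

The profile $\bar\tau$ is feasible in (1) at every price. Hence, for regular $\lambda'$,
$$v(\lambda')+\lambda'\bar w\ \ge\ \int_0^1\frac{dz}{\bar\tau}\ =\ v(\lambda)+\lambda\bar w. \tag{8}$$
Equality requires $\bar\tau$ to solve (2) at both prices, say with multipliers $H$ and $H'$. Eliminating $w$ then gives $(\lambda'-\lambda)p=\lambda'H-\lambda H'$. Since $p$ is not constant, (8) is strict for $\lambda'\ne\lambda$.

By convexity and Theorem 1, the minimizers in (7) tend to $\lambda$, uniformly in $L$. The lower bound now follows from (8), the local uniformity of (6), and the continuity of $J$. The choice $\lambda'=\lambda$ gives the upper bound. ∎

## VI. Examples

Take $w(\tau)=1/\tau$, the cost used in the experiments of [1], and assume $\min p>0$. Equations (2) and (3) give
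$$\bar\tau=\frac{2\lambda p}{p-H},\qquad H=\frac{\int_0^1p^{-1}dz-2\lambda}{\int_0^1p^{-2}dz},\qquad J=\frac{H^{4/3}}{(2\lambda)^{1/3}}\int_0^1\frac{\rho^{2/3}}{p^2}\,dz .$$
The regular prices form the nonempty interval on which $0<H<\min p$.

Suppose further that $X$ and $Y$ are exponential with a common rate $\mu$. Then $p=e^{-\mu}$ and $\rho=2\mu p$. Every $\lambda\in(0,e^\mu/2)$ is regular, and
$$v=p(1-\lambda p),\qquad J=(2\mu^2/\lambda)^{1/3}(1-2\lambda p)^{4/3}.$$
For $\mu=1$ and $\lambda=\frac12$, these values are $v\approx0.300$ and $J\approx0.861$.

Our results are asymptotic, and we make no claim about their accuracy at moderate $M$.

## VII. Conclusions

For a FIFO batch with random two-sided lifetimes and a regular energy price, we have determined the value of foresight to leading order. It is $\frac13\alpha JM^{1/3}\ln M$, and it accrues linearly in $\ln L$ between $L=M^{2/3}$ and $L=M$. The constant $\alpha$ has no closed form known to us, but it cancels from the fraction of the regret that a given lookahead recovers.

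Our proofs do not cover staggered arrivals, prices at which the fluid schedule leaves part of the frame unused, or energy budgets imposed on every realization. For $L\le M^{2/3}$, we have shown that the gain is $o(M^{1/3}\ln M)$ but have not identified its order.

## Appendix A: Auxiliary Estimates

Fix a small $\delta>0$. Constants $C_\delta$ may depend on $\delta$, while $c$ and $C$ do not. All statements are for $M$ sufficiently large in terms of $\delta$ and $\varepsilon$, uniformly in $L$. The price enters only through bounds and moduli of continuity of the fluid quantities, so the estimates are locally uniform in $\lambda$.

Put
$$G=M^{1/3}\ell,\qquad P=\sum_i\psi(u_i),\qquad S=\sum_i\eta_i(y_i).$$
Since $P\le\sum_i|u_i|\le CM$, the Cauchy–Schwarz inequality and Lemma 1 give
$$\sum_i|u_i|\le\sqrt{MP}+P\le C\sqrt{MP},\qquad cP\le\sum_iD_i+C. \tag{9}$$

### A. Estimates That Hold for All Schedules

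**Lemma 2.** *There is an event $\mathcal E$ of probability $1-O(M^{-2})$ on which the following hold for all index intervals $I$ and all integers $e\le e'$, with $a=|I|(e'-e)/M$.*

1. $\bigl|\sum_{i\in I}\eta_i(i+e)\bigr|\le C\sqrt{|I|\ell}$.
2. *At most $\delta\ell+C_\delta a$ indices $i\in I$ have $\xi_i$ nonconstant on $[i+e,i+e']$.*
3. $\bigl|\sum_{i\in I}(\eta_i(i+e')-\eta_i(i+e))\bigr|\le\delta\ell+C_\delta\sqrt{a\ell}$.

*Proof.* Because of the constant extension, we may assume $e,e'\in[-M,M]$. There are then $O(M^4)$ choices, and we show that each fails with probability $O(M^{-6})$.

Item 1 is Hoeffding's inequality. The count in item 2 is a sum of independent indicators with mean at most $Ca$. Its log-moment generating function at $t>0$ is at most $Cae^t$, and we apply Chernoff's bound with $t=6/\delta$.

The summands in item 3 are independent, bounded and centered, with total variance at most $Ca$. The log-moment generating function of their sum at $\pm t$ is at most $Cat^2e^{Ct}$. We take $t=\min(6/\delta,\sqrt{\ell/a})$. ∎

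Suppose that $e$ is an integer, $d\ge1$, and $|f_i-e|\le d$ for all $i\in I$. Item 2 and the Lipschitz continuity of $1/p$ show that, on $\mathcal E$,
$$\sum_{i\in I}|\eta_i(i+f_i)-\eta_i(i+e)|\le C\delta\ell+C_\delta|I|d/M. \tag{10}$$
If also $|I|\le b$ and $b\ge m_0$, then item 1 gives
$$\Bigl|\sum_{i\in I}\eta_i(i+f_i)\Bigr|\le C\sqrt{b\ell}+C_\delta bd/M. \tag{11}$$
The $f_i$ may depend on the windows in any way.

For a block $I$, let $\hat e_I=\lfloor e_{\min I-1}\rfloor$. Let $\Omega(I)$ be the oscillation of $e_i$ over $\min I-1\le i\le\max I$. Summing over the $b$-blocks, define
$$S_b=\sum_I\sum_{i\in I}\eta_i(i+\hat e_I),\qquad S'_b=\sum_I\sum_{i\in I}\eta_i(i+\hat e_{I^-}).$$
Here $I^-$ is the preceding $b$-block, and $\hat e_{I^-}=0$ for the first block. Finally, let $N_0$ count the packets for which $\xi_i$ is nonconstant within distance $2/\min p$ of $y_i$.

**Lemma 3.** *On $\mathcal E$, every schedule has the following properties.*

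1. *If $I$ is a $b$-block with $m_0\le b\le m$, then $\Omega(I)\le C(\sqrt{b\ell}+\sum_{i\in I}|u_i|)$.*
2. *For each $b\ge m_0$, the $b$-blocks satisfy $\sum_I(\Omega(I)+1)\le C\sqrt{M(G+P)}$.*
3. $|S-S_{m_0}|+N_0\le C\delta(G+P)$.
4. *Let $m_0\le b\le b'\le2M$ be powers of two. If $b'/b\le\ell^9$ or $P\ge G\ell^2$, then*
$$|S_b-S_{b'}|+|S_b-S'_{b'}|\le C\delta(G+P).$$

*Proof.* Applying (4) and (11) to the subintervals of $I$ gives
$$\Omega(I)\le\sum_{i\in I}|u_i|+C\sqrt{b\ell}+C_\delta b(\Omega(I)+1)/M.$$
Since $b/M\to0$, item 1 follows. Summing it and using (9) proves item 2 for $b=m_0$. Merging adjacent blocks cannot increase the sum in item 2, so the bound holds for larger $b$.

Next, apply (10) and Lemma 2(2) to every $m_0$-block. By item 2,
$$|S-S_{m_0}|+N_0\le C\delta G+C_\delta M^{1/6}\sqrt{G+P}\le(C\delta+C_\delta\ell^{-1/2})(G+P).$$
This proves item 3.

For item 4, note that $|\hat e_I-\hat e_{I^-}|\le\Omega(I^-)+1$ and that there are at most $3M/b$ blocks of size $b$. Lemma 2(3), the Cauchy–Schwarz inequality and item 2 bound both $|S_b-S_{2b}|$ and $|S_b-S'_b|$ by
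$$\frac{C\delta\ell M}{b}+C_\delta\sqrt\ell\,\bigl(M(G+P)\bigr)^{1/4}
=\frac{C\delta\ell M}{b}+C_\delta\ell^{-1/4}G^{3/4}(G+P)^{1/4}.$$
Over all dyadic levels, the first terms sum to at most $C\delta G$. If $b'/b\le\ell^9$, there are $O(\ln\ell)$ levels, and the second terms sum to $o(G+P)$. If $P\ge G\ell^2$, there are $O(\ell)$ levels, and they sum to at most $C_\delta\ell^{-3/4}P$. ∎

**Lemma 4.** *On $\mathcal E$, every schedule with $P\le G\ell^2$ has $\max_i|e_i|\le K-1$. Moreover, for each $m$-block $I$,*
$$\sum_{i\in I}D_i\ge(1-C\delta)\frac{\kappa_I}{2m}\bigl(\lfloor e_{\max I}\rfloor-\hat e_I\bigr)^2-C_\delta\ell .$$

*Proof.* Lemma 3(2) gives $\max_i|e_i|\le CM^{2/3}\ell^{3/2}$, which proves the first claim. It also gives $\kappa[y_i]=\kappa_I+o(1)$ on $I$.

Let $P_I=\sum_{i\in I}\psi(u_i)$, so that $P_I\le M^{1/3}\ell^3=o(m)$. Then $\sum_{i\in I}|u_i|\le2\sqrt{mP_I}$. Since $(m/M)\sqrt{P_I}\to0$, Lemma 3(1) and (11) give
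$$\Bigl|\sum_{i\in I}\eta_i(y_i)\Bigr|\le C\sqrt{m\ell}. \tag{12}$$
In particular, the sum of $1/p[y_i]$ over the sent packets of $I$ is at most $(1+\delta)m$.

Put $\tilde D_i=D_i+C/M$, with $C$ large enough to absorb the additive errors in Lemma 1. Then $\tilde D_i\ge c\psi(u_i)$. Let $I'$ consist of the sent packets of $I$ with $|u_i|\le u_*$. By the Cauchy–Schwarz inequality and Lemma 1(2),
$$\Bigl(\sum_{I'}u_i\Bigr)^2\le(1+\delta)m\sum_{I'}p[y_i]u_i^2\le(1+C\delta)\frac{2m}{\kappa_I}\sum_I\tilde D_i .$$
Every other packet has $u_i=0$ or $|u_i|>u_*$. Their total control is at most $P_I/u_*\le\delta\sqrt{mP_I}$ in absolute value. As $cP_I\le\sum_I\tilde D_i$, we obtain
$$\Bigl(\sum_Iu_i\Bigr)^2\le(1+C\delta)\frac{2m}{\kappa_I}\sum_I\tilde D_i .$$
Finally, (4) and (12) give $(\lfloor e_{\max I}\rfloor-\hat e_I)^2\le(1+\delta)(\sum_Iu_i)^2+C_\delta m\ell$. ∎

### B. Gaussian Approximation

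We use two standard results. The first is Nemirovski's inequality [15, Ch. 11]: independent centered vectors $\chi_i\in\mathbb R^n$ satisfy
$$\mathbb E\Bigl\|\sum_i\chi_i\Bigr\|_\infty\le C\Bigl(\ln(2n)\sum_i\mathbb E\|\chi_i\|_\infty^2\Bigr)^{1/2}. \tag{13}$$
The second is a consequence of the Komlós–Major–Tusnády theorem [14]. A unit-rate Poisson process $\Pi$ and a standard Brownian motion $B$ can be coupled so that
$$\mathbb E\sup_{t\le T}|\Pi(t)-t-B(t)|\le C\ln(2+T). \tag{14}$$

For an $m$-block $I$, put
$$s_I=\frac{H^2}{m\,p[\min I]^2}\sum_{i\in I}(\rho p\bar\tau)[i].$$
Then $s_I\le s[\min I]+o(1)$. If $|I|=m$, then $s_I=s[\min I]+o(1)$.

**Lemma 5.** *On an enlarged probability space, there are independent two-sided Brownian motions $B_I$, indexed by the $m$-blocks, such that*
$$\mathrm{Err}=\sum_I\ \max_{e\in\mathbb Z,\ |e|\le K}\bigl|Z_I(e)-\sqrt{ms_I/M}\,B_I(e)\bigr|$$
*satisfies $\mathbb E\,\mathrm{Err}\le CM^{1/3}$.*

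*Proof.* Fix $i\in I$ with $[i-K,i+K]\subset[0,M]$. On this interval, the upward and downward jumps of $\xi_i$ have intensities $\nu_\pm[y]/M$, where $\nu_\pm=\rho_\pm p\bar\tau$ is Lipschitz. Compare these jumps with two independent Poisson processes of constant rates $\nu_\pm[i]/M$.

In either configuration, two or more points occur with probability $O(K^2/M^2)$. For the packet, this uses the independence of $X_i$ and $Y_i$. The densities of one-point configurations differ in $L^1$ by $O(K^2/M^2)$. We can therefore couple the two configurations so that they agree except with probability $O(K^2/M^2)$. We do this independently for all such packets.

Let $\Pi_i(e)$ be the difference of the two compensated Poisson processes, measured from $i$ to $i+e$. The vector
$$\chi_i(e)=\eta_i(i+e)-\eta_i(i)-\Pi_i(e)/p[\min I],\qquad e\in\mathbb Z,\ |e|\le K,$$
is centered. There are three cases.

- If both configurations are empty, then $\|\chi_i\|_\infty\le CK/M$.
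- If they agree and are nonempty, then $\|\chi_i\|_\infty\le Cm/M$. This has probability $O(K/M)$.
- If they disagree, then $\|\chi_i\|_\infty\le C(1+n_i)$, where $n_i$ is the number of Poisson points.

We have $\mathbb E[n_i^2;\,n_i\ge2]=O(K^2/M^2)$ and $(m/M)^2\le K/M$. Hence $\mathbb E\|\chi_i\|_\infty^2\le CK^2/M^2$. By (13), these packets contribute an expected error of at most $C\sqrt{\ell m}\,K/M\le C\ell^5$ per block.

The remaining $O(K)$ packets lie in at most three blocks. Give them independent Poisson processes with rates $\nu_\pm[i]/M$. Then $\mathbb E\|\chi_i\|_\infty^2\le CK/M$, so by (13) they contribute $M^{1/6+o(1)}$ in total.

Finally, $\sum_{i\in I}\Pi_i$ is a difference of independent compensated Poisson processes. Apply (14) to each of them on each half-line, independently across blocks. This replaces $H\sum_{i\in I}\Pi_i/p[\min I]$ by $\sqrt{ms_I/M}\,B_I$, with expected error $O(\ell)$. Since there are $O(M^{1/3}\ell^{-5})$ blocks, the lemma follows. ∎

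Now suppose that the lookahead is long. For a segment $Q$, put
$$F_Q(h)=\sum_{j=0}^{k-1}\sqrt{ms_{I_j}/M}\,\bigl(B_{I_j}(h_j)-B_{I_j}(h_0)\bigr),$$
$$\phi_Q=(s^{2/3}\kappa^{-1/3})[\min Q],\qquad \omega=m'M^{-2/3}.$$
If the last segment has fewer than $k$ blocks, we pad it with blocks having $s_I=0$ and $\kappa_I=\kappa[M]$. Since $m'/M\le1/\ell$, Riemann summation gives
$$\omega\sum_Q\phi_Q=(J+o(1))M^{1/3},\qquad \sum_Q\omega\le2M^{1/3}. \tag{15}$$

**Lemma 6.** *The following hold uniformly over the segments.*

1. *For $\beta\in[\frac12,2]$, the maximum of $F_Q-\beta\mathcal D_Q$ over real vectors with $h_0=h_k=0$ has second moment at most $C(\omega\ell)^2$. Its mean is at most $(\alpha\beta^{-1/3}\phi_Q+o(1))\,\omega\ln k$, and the matching lower bound holds if $|Q|=m'$.*
2. *Fix $\delta'\in(0,\frac14]$. Let $\Psi_Q$ be the maximum of $F_Q-(1-\delta')\mathcal D_Q$ over all integer vectors in $[-K,K]^{k+1}$. Then*
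$$\mathbb E\Psi_Q\le\alpha\phi_Q\,\omega\ln k+(C\delta'+o(1))\,\omega\ell .$$

*Proof.* Suppose first that all $s_{I_j}$ equal $s$ and all $\kappa_{I_j}$ equal $\kappa$. By Brownian scaling, the maximum in item 1 has the law of
$$mM^{-2/3}s^{2/3}(\beta\kappa)^{-1/3}A_k .$$
In general, the maximum is nonnegative and decreases with each $\kappa_{I_j}$. Raising an $s_{I_j}$ adds an independent centered process, so by Jensen's inequality it cannot lower the first two moments. The coefficients vary by $o(1)$ within a full segment. Replacing them by their extreme values and applying Theorem A proves item 1.

For item 2, fix integers $x,x'\in[-K,K]$ and $1\le r\le M$. Consider the admissible vectors with
$$h_0=x,\qquad h_k=x',\qquad \max_j|h_j-x|\le r\,m'M^{-1/3}.$$
When this class is nonempty, let $\Gamma(x,x',r)$ be the maximum of $F_Q-(1-2\delta')\mathcal D_Q$ over it.

To bound the mean of $\Gamma$, replace each $\kappa_{I_j}$ by the smallest one, and subtract from $h$ the linear path from $x$ to $x'$. This does not increase the quadratic energy. The Brownian motions recentered along the linear path are again independent Brownian motions, and the value of $F_Q$ on that path has mean zero. The proof of item 1 therefore gives
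$$\mathbb E\Gamma(x,x',r)\le\bar\Gamma:=\alpha\phi_Q\,\omega\ln k+(C\delta'+o(1))\,\omega\ell .$$

On this class, $F_Q(h)$ has variance at most $Cr\omega^2$. By Gaussian concentration of maxima [15, Ch. 5],
$$\mathbb P\bigl(\Gamma-\mathbb E\Gamma>t\omega\sqrt r\bigr)\le e^{-ct^2}.$$
There are at most $M^3$ triples $(x,x',r)$. Hence the variable
$$\Xi=\max_{x,x',r}\frac{(\Gamma-\mathbb E\Gamma)^+}{\omega\sqrt r}$$
satisfies $\mathbb E\,\Xi^{4/3}\le C\ell^{2/3}$.

Given $h$, take the least $r$ whose class contains it. The Cauchy–Schwarz inequality gives $\mathcal D_Q(h)\ge c(r-1)^2\omega$. Thus
$$F_Q(h)-(1-\delta')\mathcal D_Q(h)\le\bar\Gamma+\omega\bigl[\Xi\sqrt r-c\delta'(r-1)^2\bigr]\le\bar\Gamma+C_{\delta'}\omega(1+\Xi^{4/3}).$$
Taking the maximum over $h$ and then the expectation proves item 2. ∎

## Appendix B: Proof of Theorem 1

### A. Upper Bound

Fix a scheduler with lookahead $L$, and let $b$ be the least power of two that is at least $\max(L,m)$. For a $b$-block $I$, the offset $\hat e_{I^-}$ is determined before any window of $I$ is seen. Since the $\eta_i$ are centered,
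$$\mathbb ES'_b=0. \tag{16}$$
This is the only place where the upper bound uses the information constraint.

Put $R'=R-Mv-HS'_b$. By (5),
$$R'\le H(S-S'_b)-\sum_iD_i.$$
We always have $R'\le CM$, so the complement of $\mathcal E$ contributes at most $o(1)$ to $\mathbb ER'$. On $\mathcal E$, we distinguish two cases.

**Case 1:** The lookahead is short, or $P\ge G\ell^2$. By Lemma 3(3)–(4) and (9),
$$R'\le C\delta(G+P)-cP+C\le C\delta G,$$
provided that $\delta$ is small.

**Case 2:** The lookahead is long and $P<G\ell^2$. Write
$$S-S'_b=(S-S_m)+(S_m-S_{m'})+(S_{m'}-S'_b).$$
Both $m/m_0$ and $b/m'$ are at most $\ell^9$. By Lemma 3, the first and third terms are therefore at most $C\delta(G+P)$. Absorbing $P$ through (9), we obtain
$$R'\le H(S_m-S_{m'})-(1-C\delta)\sum_iD_i+C\delta G.$$
The remaining noise term is
$$H(S_m-S_{m'})=\sum_Q\sum_{I\subset Q}\bigl(Z_I(\hat e_I)-Z_I(\hat e_Q)\bigr).$$

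On each segment, let $h$ list the rounded offsets $\lfloor e_i\rfloor$ at the block boundaries, continued as a constant over any padding. Lemma 4 places $h$ in $[-K,K]^{k+1}$ and bounds the penalties from below. Its additive errors total $C_\delta\ell M/m=o(G)$. Together with Lemma 5, this yields
$$R'\le\sum_Q\Psi_Q+2\,\mathrm{Err}+C\delta G, \tag{17}$$
where $\delta'$ is a fixed multiple of $\delta$.

Since $\Psi_Q\ge0$, inequality (17) also covers Case 1 when the lookahead is long. Take expectations, and use (15), (16) and Lemmas 5 and 6. For both short and long lookahead, we get
$$\mathbb ER\le Mv+\alpha JM^{1/3}\ln^+(L/M^{2/3})+(C\delta+o(1))G.$$
As $\delta$ is arbitrarily small, this is the upper bound in (6).

### B. Lower Bound

We analyze Algorithm 1. Put
$$\sigma=\sqrt{m_1\ell}=O(M^{1/3}\ell^{3/4})=o(G),$$
and let $\mathcal D$ be the sum of $\mathcal D_Q(h)$ over the chosen plans.

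*Claim 1: On $\mathcal E$, we have $|e_i-\bar e_i|\le C\sigma$ for all $i$. The stopping rule drops at most $C\sigma$ packets.*

Within an $m_1$-block and before the stop,
$$e_i-e_{i-1}=\theta+(1+\theta)\eta_i(y_i^+)+O(1/M).$$
Let $\Omega$ be the oscillation of the offset over this stretch. By (11), every partial sum of the $\eta_i(y_i^+)$ has absolute value at most $C\sigma+C_\delta m_1(\Omega+1)/M$. It follows that $\Omega\le C(m_1M^{-1/7}+\sigma)$. Substituting this back bounds the partial sums by $C\sigma$. Hence
$$e_i=e_{i_0}+\theta(i-i_0)+O(\sigma). \tag{18}$$

If the block starts within $C\sigma$ of the plan, then $\theta$ differs from the planned slope by $O(\sigma/m_1)$, and no clipping occurs. The choice of $\theta$ cancels the initial error, so a full block ends with only the error in (18). Induction proves the tracking bound up to the stop.

We have $|\bar e_i|\le K=o(m)$, and the plan vanishes on the last $m$ packets. A proposal can therefore exceed $M$ only when $i\ge M-C\sigma$. After such a proposal, $y_i$ stays within $C$ of $M$. This proves Claim 1.

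*Claim 2: On $\mathcal E$, we have $P\le C(\mathcal D+G)$ and*
$$\sum_iD_i+D_{\mathrm{end}}\le(1+C\delta)\mathcal D+C\delta G.$$

A sent packet has $u_i=\theta/p[y_i]+O(1/M)$. In one $m_1$-block, the sum of $1/p[y_i]$ over sent packets is at most $m_1+C\sigma$, by the bound on partial sums above. Let $\bar\theta$ be the planned slope there, and let $I$ be the enclosing $m$-block. By Lemma 1(2), the penalties of these packets total at most
$$(1+C\delta)\tfrac12\kappa_I\theta^2m_1+C\le(1+C\delta)\tfrac12\kappa_I\bar\theta^2m_1+C_\delta\ell .$$
Summing over the $m_1$-blocks gives $(1+C\delta)\mathcal D+o(G)$.

A packet dropped before the stop has a nonzero penalty only if $\xi_i(y_i)=1$ and $\xi_i(y_i^+)=0$. Such a packet is counted by $N_0$. By Lemma 3(3) and Claim 1, the dropped packets and $D_{\mathrm{end}}$ together contribute at most $C\delta(G+P)$.

For small $\delta$, these bounds and (9) give $P\le C(\mathcal D+G)$. Substituting this back proves Claim 2.

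*Claim 3: $\mathbb ER\ge Mv+\sum_Q\mathbb E\Phi_Q-o(G)$, where the sum is over the planned segments.*

On $\mathcal E$, Lemma 3 gives $S\ge S_m-C\delta(G+P)$. By definition,
$$HS_m=H\sum_i\eta_i(i)+\sum_IZ_I(\hat e_I).$$
By Claim 1 and Lemma 2(3), replacing $\hat e_I$ by its planned value changes $Z_I$ by at most
$$C\ell+C_\delta\sqrt{m\sigma\ell/M}\le C_\delta\ell^4.$$
These changes total $o(G)$. Choose $\delta$ so small that $C\delta\le\varepsilon$. Then (5) and Claim 2 give, on $\mathcal E$,
$$R\ge Mv+H\sum_i\eta_i(i)+\sum_Q\Phi_Q-C\delta G.$$
Both sides are $O(M)$ on every realization, because the durations used by the algorithm lie in a fixed compact subset of $(0,\infty)$. Also, $\sum_i\eta_i(i)$ has mean zero. Taking expectations and letting $\delta$ be arbitrarily small proves Claim 3.

For short lookahead there are no planned segments, and $\ln^+(L/M^{2/3})=o(\ell)$. Claim 3 then completes the proof. For long lookahead, it remains to evaluate the plans.

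*Claim 4: For long lookahead,*
$$\sum_Q\mathbb E\Phi_Q\ge(1+2\varepsilon)^{-1/3}\alpha JM^{1/3}\ln k-o(G).$$

On a planned segment, let $h$ maximize $F_Q-(1+2\varepsilon)\mathcal D_Q$ over real vectors with $h_0=h_k=0$. Replace $h$ by zero if $\mathcal D_Q(h)>\omega\ell^2$. By the second-moment bound of Lemma 6(1), this lowers the expected value by at most
$$\mathbb E\Bigl(\max_{h_0=h_k=0}\bigl[F_Q-\tfrac12\mathcal D_Q\bigr]-\tfrac12\omega\ell^2\Bigr)^+\le\frac{C(\omega\ell)^2}{\omega\ell^2}=C\omega .$$
The resulting vector satisfies
$$|h_j|\le C\ell\sqrt{m'\omega}\le CM^{2/3},\qquad |h_{j+1}-h_j|\le C\ell\sqrt{m\omega}\le CmM^{-1/6}.$$
Its coordinatewise floor $\lfloor h\rfloor$ is therefore admissible in Step 1.

The oscillation of a Brownian motion over unit intervals in $[-K,K]$ has expected maximum $O(\sqrt\ell)$. Rounding thus changes $F_Q$ by at most $Ck\sqrt{m\ell/M}$ in expectation. Moreover,
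$$(1+\varepsilon)\mathcal D_Q(\lfloor h\rfloor)\le(1+2\varepsilon)\mathcal D_Q(h)+C_\varepsilon k/m.$$
Summed over the segments, these losses are $O(M^{1/3})$. By Lemma 5, so is the loss from replacing the Brownian motions by the functions $Z_I$.

At most two segments are unplanned, and their share of the main term is $O(\omega\ell)=O(M^{1/3})$. Lemma 6(1) and (15) now prove Claim 4.

Claims 3 and 4 give the stated guarantee for Algorithm 1. Since $\varepsilon$ can be arbitrarily small, they also give the lower bound in (6). ∎
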